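# Sharp Limits of Causal Structure Learning in Sparse Random Gaussian DAGs with Latent Sources and Selection on Root Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Proteomic studies of Parkinson's disease measure thousands of biomarkers on a few hundred subjects, so only part of the causal network can be learned. We determine which part for randomly wired, well-conditioned linear Gaussian DAGs of bounded degree. Latent variables have no parents, and selection acts on variables without parents. Both may tie together a positive fraction of the network. With $p$ variables and $n\sim\alpha\log p$ samples, the learnable subnetwork minimizes a count of connections plus $\alpha$ times an explicit log-determinant. For $\alpha$ away from jump points, no method reporting at most $p^{1+o(1)}$ pairs finds more than $o(p)$ true edges outside this subnetwork. A penalized likelihood followed by the low-order tests of Fast Causal Inference recovers its edges and unshielded colliders with $o(p)$ errors, although not in polynomial time. This gives the optimal Hamming error and F1-score for the skeleton, with exact constants. With overlapping confounders, the required sample size can be smaller, by an arbitrarily large factor, than the threshold given by the shared information of small sets of variables.

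## 1 Introduction

Biomarker studies of Parkinson's disease aim to separate proteins that drive the disease from proteins that merely accompany it. Unmeasured pathways and selective enrollment complicate this task, and subjects are scarce. The cohort analyzed by Pal, Ghosh and Yang (2025) has 2,924 measurements on 199 people. At this size one should ask which parts of the network can be found at all.

Fast Causal Inference (FCI) accommodates latent and selection variables (Spirtes et al., 2000). Pal et al. propose Penalized FCI, which screens pairs by penalized regression before running FCI. They state a consistency theorem, and report F1-scores between about 0.6 and 0.8 on sparse random DAGs with 100 samples. Consistency theory cannot say whether the missing edges reflect the method or the data. The same holds for the guarantees of Colombo et al. (2012) and Chen et al. (2021). Optimal sample sizes for Gaussian graphs are known up to constant factors (Misra et al., 2020; Gao et al., 2022). When $n$ is proportional to $\log p$, however, the constant decides which edges are recoverable.

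Exact constants are known for neighboring problems. Jin et al. (2010) give the threshold for one sparse regression. Lee et al. (2025) determine the recoverable part of a weakly dense planted subgraph. The closest result we know is that of Wang and Hu (2026). They show that matching several views of independent objects is governed by *shared information*, the multivariate mutual information used for clustering by Chan et al. (2016). Their variables fall into independent groups. In a causal network the groups overlap, and this changes the threshold.

We obtain the exact limit for bounded-degree, well-conditioned random Gaussian networks with direct effects, latent sources and selection on root variables. Effects need not be weak, Markov blankets may have size proportional to $p$, and no faithfulness or neighborhood stability condition is imposed. A two-stage procedure in the spirit of Penalized FCI attains the limit.

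The proof has two main ingredients. First, under any prior on well-conditioned covariance matrices, the predictive law of the next observation has nearly Gaussian entropy at most sample sizes. Second, in our networks, locating a correlated pair almost always entails locating the path that joins it.

Several ideas are borrowed. The upper bound on information is a two-part code (Barron and Cover, 1991). Reading a threshold from information increments follows Méasson et al. (2008) and Reeves and Pfister (2019). We also use the rotation argument of Geng and Nair (2014), the Hermite argument of Brown (1982), the transport method of Polyanskiy and Wu (2016), and the conditionally independent copies of Zhang and Yeung (1998).

Section 2 introduces the model and the estimator. Section 3 evaluates the limit in two designs. Section 4 states the assumptions and theorems, and Section 5 discusses their scope. Proofs are in the Supplement.

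## 2 Statistical Method

The observed vector $X\in\mathbb R^p$ satisfies
$$X=\Lambda X+\sum_{f\text{ latent}}a_fZ_f+\varepsilon .\tag{1}$$
The support of $\Lambda$ is acyclic. The variables $Z_f\sim N(0,1)$ and $\varepsilon_v\sim N(0,\sigma_v^2)$ are independent. A selection variable has the form $a_f^{\mathsf T}X+Z_f$ and is conditioned to equal zero. Let $\Sigma$ be the covariance of $X$ after selection, and let $\theta$ denote the whole model.

A *link* $f$ is a set of at least two observed variables of one of three kinds:

- the two ends of a direct effect;
- the children of a latent variable;
- the parents of a selection variable.

In the last two cases $f$ is the support of $a_f$. A link has an *arrowhead* at the child of a direct effect and at each child of a latent variable. It has a *tail* at its other members.

Let $G$ be the family of links, recorded without their kinds. Its *skeleton* $E(G)$ consists of the pairs that share a link. An interior vertex of a path is a *collider* if the path enters and leaves it through different links that both have arrowheads there. When the links form a forest, these are the adjacencies and colliders of the maximal ancestral graph.

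A *split* $S$ partitions each link into blocks. Let $E(S)$ be the pairs that share a block, and define the cost $c(S)=\sum_B(|B|-1)$, summing over all blocks. Thus $G$ is the split that cuts nothing. We write $\varnothing$ for the split into singletons.

Let $a_{f,B}$ equal $a_f$ on $B$ and zero elsewhere. Define
$$\Omega_S=\operatorname{diag}\Big(\sigma_v^2+\sum_{u\to v\text{ cut by }S}\Lambda_{vu}^2\Sigma_{uu}\Big)+\sum_{f\text{ latent}}\ \sum_{B\text{ block of }f}a_{f,B}a_{f,B}^{\mathsf T}.$$
Omitted parents are thereby absorbed into the noise, and each latent variable is replaced by one independent copy per block. Put
$$D(S)=\frac12\log\frac{\det\Omega_S}{\det\Omega_G}+\frac12\sum_{f\text{ selection}}\log\frac{\prod_{B\text{ block of }f}\det\Sigma_{BB}}{\det\Sigma_{ff}}.\tag{2}$$
The learnable subnetwork will be
$$S_\alpha\in\arg\min_S\ \{c(S)+\alpha D(S)\},\tag{3}$$
with ties broken by any fixed rule.

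The estimator uses a degree bound $d$, an eigenvalue bound $\kappa$ and a threshold $\zeta$. It reserves $\lceil\sqrt n\rceil$ observations for its second stage. Let $\widehat\Sigma$ be the uncentered sample covariance of the other $n_1$ observations.

The first stage minimizes
$$\frac{n_1}{2}\big\{\operatorname{tr}(K\widehat\Sigma)-\log\det K\big\}+|\Gamma|\log p\tag{4}$$
over graphs $\Gamma$ of degree at most $2d$ and symmetric matrices $K$. Here $|\Gamma|$ is the number of edges. The eigenvalues of $K$ must lie in $[1/(2\kappa),2\kappa]$, and its entries must be multiples of $1/n$. It must vanish on pairs at $\Gamma$-distance greater than $\log\log\log p$. The penalty thus charges for connecting variables, but not for dependence among variables that are already close. The screened graph is
$$L=\{\{u,v\}:|(\widehat K^{-1})_{uv}|\ge\zeta\}.$$

The second stage runs the FCI tests of orders zero and one on the reserved observations. It deletes $\{u,v\}\in L$ if the sample correlation, or the partial correlation given some $L$-neighbor of $u$ or $v$, is below $\zeta$ in absolute value. Call the remaining graph $\widehat E$. An unshielded triple $u,w,v$ is declared a collider if $|\widehat\rho_{uv}|<\zeta$.

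## 3 Study of Two Designs

Pal et al. simulate a general sparse DAG and a network of biomarker groups. We evaluate (3) analytically in two analogous bounded-degree designs.

### 3.1 Design 1

Suppose there are no latent or selection variables. Then (3) separates over children. Order the parents $u$ of $v$ by their strengths $\Lambda_{vu}^2\Sigma_{uu}/\sigma_v^2$, say $t_1\ge\dots\ge t_k$. The split $S_\alpha$ keeps the first $j$ parents, where $j$ minimizes
$$j+\frac\alpha2\log(1+t_{j+1}+\dots+t_k).$$
For example, $k$ parents of equal strength $t$ appear together at $\alpha=2k/\log(1+kt)$. This is the regression threshold of Jin et al. (2010). By Theorem 1, the rest of a random network cannot improve it.

### 3.2 Design 2

Suppose each biomarker is the sum of $a\ge2$ latent variables and noise of variance $\sigma^2$. Each latent variable has $b\ge2$ children, and the wiring is uniformly random. Let $\mu_{a,b}$ be the limiting spectral distribution of $\Sigma-\sigma^2I$.

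**Proposition 1.** *Fix $a,b$ and $\sigma>0$, let $n/\log p\to\alpha$, and put*
$$\alpha_*=\frac{2a(1-1/b)}{\log(a+\sigma^2)-\int\log(\sigma^2+x)\,d\mu_{a,b}(x)}.$$
*If $\alpha<\alpha_*$, any estimator reporting at most $p^{1+o(1)}$ pairs finds $o(p)$ true edges in expectation. If $\alpha>\alpha_*$, then $\mathbb E|\widehat E\triangle E(G)|=o(p)$.*

This threshold is not local. The shared information of a set $A$ is the minimum, over partitions of $A$ into $q\ge2$ blocks, of $\mathrm{KL}(P_A\|\prod_BP_B)/(q-1)$. If the links form a forest on $A$, some member of $A$ shares at most one latent parent with the others. Separating that member bounds the shared information by $\frac12\log\{a/(a-1)\}$, whatever the noise level.

For $b>a$, however, $\Sigma-\sigma^2I$ has trace $pa$ and rank at most $pa/b$. Jensen's inequality gives
$$\int\log(\sigma^2+x)\,d\mu_{a,b}\le(1-a/b)\log\sigma^2+(a/b)\log(b+\sigma^2).$$
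Hence $\alpha_*\to0$ as $\sigma\to0$. The table compares the thresholds for $a=2$, $b=6$ and $\sigma^2=0.01$.

| Criterion | Value of $n/\log p$ |
|---|---|
| Reciprocal mutual information of an adjacent pair | about 7.03 |
| Reciprocal shared information of any cycle-free set | at least 2.88 |
| Actual threshold $\alpha_*$ | at most 1.06 |

## 4 Theoretical Results

The model $\theta$ is random, and $x_1,x_2,\dots$ are independent $N(0,\Sigma)$ given $\theta$. Write $X^m=(x_1,\dots,x_m)$ and $I_m=I(\theta;X^m)$. Shannon entropy is denoted by $H$, and logarithms are natural. The constants $d$ and $c_0$ below are arbitrary but fixed.

**Assumption 1 (High dimensionality).** $n/\log p\to\alpha\in(0,\infty)$.

**Assumption 2 (Distribution).** Model (1) holds. Parents of selection variables have no observed or latent parents.

**Assumption 3 (Sparsity).** Each link has at most $d$ members, and each variable lies in at most $d$ links.

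**Assumption 4 (Nonsingularity).** All $\sigma_v$ and all nonzero coefficients have absolute values in $[1/c_0,c_0]$. In operator norm, $\sum_{k\ge0}\|\Lambda^k\|\le c_0$.

**Assumption 5 (Random wiring).** $H(G)\ge\mathbb E\,c(G)\log p-o(p\log p)$.

Assumptions 2–4 confine the eigenvalues of $\Sigma$ to $[1/\kappa,\kappa]$ for some $\kappa=\kappa(d,c_0)$. They allow effects of any fixed size when directed paths have bounded length. Assumption 5 holds for uniform wiring with prescribed bounded degrees and link sizes. Subject to the other assumptions, the kinds and coefficients of the links may depend arbitrarily on the wiring.

The function $\alpha\mapsto c(S_\alpha)$ is nondecreasing. Call $\alpha$ *regular* if
$$\lim_{\delta\downarrow0}\limsup_{p\to\infty}p^{-1}\mathbb E[c(S_{\alpha+\delta})-c(S_{\alpha-\delta})]=0.$$
If $\mathbb E\,c(S_\alpha)/p$ converges pointwise, as it does along a subsequence, all but countably many $\alpha$ are regular.

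**Theorem 1.** *Suppose Assumptions 1–5 hold and $\alpha$ is regular.*

*(a) Any estimator reporting at most $p^{1+o(1)}$ pairs finds, in expectation, $o(p)$ edges of $E(G)\setminus E(S_\alpha)$. This holds even if it knows the law of $\theta$.*

*(b) For any fixed $0<\zeta\le\zeta_0(d,c_0)$, the estimator of Section 2 satisfies $\mathbb E|\widehat E\triangle E(S_\alpha)|=o(p)$. It misclassifies $o(p)$ of its unshielded triples in expectation.*

*Consequently the smallest expected Hamming error for the skeleton is $\mathbb E|E(G)\setminus E(S_\alpha)|+o(p)$. If $|E(G)|/p$ is bounded away from zero, the largest expected F1-score is*
$$\mathbb E\,\frac{2|E(S_\alpha)|}{|E(G)|+|E(S_\alpha)|}+o(1).$$

Theorem 1 follows from an exact formula for the information in the sample.

**Theorem 2.** *Under Assumptions 1–5,*
$$I_n=\mathbb E\min_S\{c(S)\log p+nD(S)\}+o(p\log p).$$

The proof of Theorem 2 uses the following identity, which needs no sparsity.

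**Theorem 3.** *Let $\Sigma$ have any distribution on $p\times p$ covariance matrices with eigenvalues in $[1/\kappa,\kappa]$. Put $\bar\Sigma_m=\mathbb E[\Sigma\mid X^m]$ and $Q_m=\frac12\mathbb E[\log\det\bar\Sigma_m-\log\det\Sigma]$. For all $n$ and $p$,*
$$0\le\sum_{m<n}Q_m-I(\Sigma;X^n)\le C_\kappa\,p\log(en).$$

## 5 Implications for Real Data Analysis

The Parkinson's cohort has $n/\log p\approx25$. At this value, (3) retains an isolated edge when its absolute correlation exceeds about 0.28. Weaker edges can be retained jointly if they share a child or belong to overlapping latent pathways.

These are first-order statements. We have not reanalyzed the cohort, and we give no rate for the $o(p)$ terms. The theorems concern all but $o(p)$ edges, so they give no guarantee at one designated node such as disease status. They cover adjacencies and unshielded colliders, but not the further propagation of orientations. Unbounded degrees, latent variables with parents, and selection on non-root variables are outside the model. Finally, (4) is an exhaustive search. Whether a polynomial-time method can reach $\alpha_*$ in Design 2 remains open.

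## Supplement

### S1 Proof of Theorem 3

The chain rule gives $I(\Sigma;X^n)=\sum_{m<n}(Q_m-g_m)$. Here $g_m\ge0$ is the expected amount by which the entropy of $x_{m+1}$ given $X^m$ falls below that of $N(0,\bar\Sigma_m)$. Also $g_0\le p\log\kappa$.

Fix $t>0$ and let $K=(\Sigma+tI)^{-1}$. Put $y=x_{m+1}+\sqrt t\,z$ and $y'=x_{m+2}+\sqrt t\,z'$, with $z,z'$ independent standard normal vectors. The negative score of $y$ given $X^m$ is $\psi(y)=\mathbb E[Ky\mid X^m,y]$. With $J_m(t)=\mathbb E|\psi(y)|^2$, de Bruijn's identity gives
$$g_m=\frac12\int_0^\infty\{J_m(t)-\mathbb E\operatorname{tr}(\bar\Sigma_m+tI)^{-1}\}\,dt.\tag{5}$$
Let $\psi^+=\mathbb E[Ky\mid X^m,x_{m+2},y]$ and $\Delta_m=J_{m+1}-J_m=\mathbb E|\psi^+-\psi(y)|^2$.

*The score is nearly additive.* Let $\widetilde K=\mathbb E[K\mid X^m,y,y']$. Then $\mathbb E|\widetilde Ky-\psi(y)|^2\le\Delta_m$. The same bound holds with $y'$ or $w=(y+y')/\sqrt2$ in place of $y$, because rotating $(y,y')$ preserves both its conditional law and its $\sigma$-field. Therefore
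$$\mathbb E\big|\psi(w)-\{\psi(y)+\psi(y')\}/\sqrt2\big|^2\le(1+\sqrt2)^2\Delta_m.$$

Given $(\Sigma,X^m)$, expand $\psi=\sum_k\psi_k$ in Hermite polynomials. Degree $k\ge1$ contributes $(2-2^{(3-k)/2})\|\psi_k\|^2$ to the left side, and degree zero contributes $(\sqrt2-1)^2\|\psi_0\|^2$. Hence some matrix $A=A(\Sigma,X^m)$ satisfies $\mathbb E|\psi(y)-Ay|^2\le34\Delta_m$.

*One more sample reveals $A$.* Define $\widehat A=t^{-1/2}\mathbb E_{z'}[\psi(x_{m+2}+\sqrt t\,z')z'^{\mathsf T}]$, a function of $(X^m,x_{m+2})$. Bessel's inequality gives $t\,\mathbb E\|\widehat A-A\|_F^2\le34\Delta_m$. Given $\Sigma$, the vector $y$ is independent of $\widehat A-A$. Thus
$$\mathbb E|\psi^+-\widehat Ay|^2\le C(1+\kappa/t)\Delta_m.$$
Expanding the left side gives
$$J_{m+1}-\mathbb E\{2\operatorname{tr}\widehat A-\operatorname{tr}(\widehat A(\Sigma+tI)\widehat A^{\mathsf T})\}\ \ge\ J_{m+1}-\mathbb E\operatorname{tr}(\bar\Sigma_{m+1}+tI)^{-1},$$
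by conditioning on $(X^m,x_{m+2})$ and completing the square.

Finally, $p/(\kappa+t)\le J_m\le p/(\kappa^{-1}+t)$, so $\sum_m\Delta_m\le p\kappa/(\kappa^{-1}+t)^2$. Sum (5) over $1\le m<n$, using this bound for $t\ge1/n$ and $J_m\le\kappa p$ for $t<1/n$. ∎

### S2 Preliminaries

Constants may depend on $d,c_0,\alpha$ and on radii already fixed. Note that $np\asymp p\log p$. It suffices to prove each limit along a further subsequence of any given subsequence, so we pass to subsequences freely.

**Counting.** Distances are measured in $E(G)$ unless stated otherwise. A set of pairs is *local* if its pairs lie at bounded distance. Letting the smallest member of each link name the others shows that
$$H(G')\le\mathbb E\,c(G')\log p+O(p)\tag{6}$$
for any random family $G'$ obeying Assumption 3. Specifying a subgraph of a known bounded-degree graph takes $O(p)$ nats.

**Lemma 1.** *(a) For fixed $r$, the expected number of vertices on cycles of at most $r$ links is $o(p)$.*

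*(b) Let $S$ be a random split and $U$ a random set of pairs at distance at most $r$. Let $N$ count the pairs of $U$ not joined by a path of length at most $r$ in $E(S)$. For some $b_r>0$,*
$$H(S,U)\ge\mathbb E[c(S)+b_rN]\log p-o(np).$$

*Proof.* (a) Choose a constant fraction of the short cycles, mutually far apart, and break each by removing one vertex from one link. Each removal lowers the cost by one. It can be undone with $O(1)$ nats, because the rest of the cycle survives. Compare (6) with Assumption 5.

(b) Given $S$, we obtain $G$ by $c(G)-c(S)$ merges of blocks. These take $\log p$ nats each, plus $O(p)$ in total. Choose at least $b_rN$ of the counted pairs, mutually far apart. A shortest path joining such a pair steps between two blocks of some link. Postpone that merge to the end, when the pair locates it with $O(1)$ nats. Thus $H(G\mid S,U)\le\mathbb E[c(G)-c(S)-b_rN]\log p+O(p)$. ∎

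**The limit tree.** Root the model at a uniform vertex $o$. Along a subsequence it converges locally, jointly with any countable family of local sets of pairs. By Lemma 1 the limit $T$ is a tree of links. Give its vertices independent uniform labels for breaking ties.

The limit obeys the mass-transport principle, and $\tau(A)=\mathbb E\,A(o,o)$ is a trace on its bounded equivariant operators (Aldous and Lyons, 2007). The determinant $\exp\tau(\log|A|)$ is multiplicative on invertible operators (Fuglede and Kadison, 1952). Lipschitz functions of self-adjoint operators are Lipschitz in the norm $\|A\|_2=\tau(A^{\mathsf T}A)^{1/2}$. Expected normalized traces of continuous functions of converging bounded-range matrices converge, by polynomial approximation.

Let $V_0$ be the parents of selection variables. The errors $(I-\Lambda)X$ have a block-diagonal covariance $\Psi$. It equals $\Omega_G$ off $V_0$ and $K_0^{-1}$ on $V_0$, where $K_0=\operatorname{diag}(\sigma_v^{-2})+\sum_{f\text{ selection}}a_fa_f^{\mathsf T}$. The formula $\Sigma=(I-\Lambda)^{-1}\Psi(I-\Lambda)^{-\mathsf T}$ also defines $\Sigma$ on $T$. Truncated Neumann series give matrices $\Sigma^{(r)}$, vanishing beyond distance $r$, with
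$$\|\Sigma-\Sigma^{(r)}\|\le\epsilon_r\to0\tag{7}$$
uniformly in $p$ and on $T$. In particular, covariances converge locally.

For an equivalence relation $R$ on $T$, let $\Sigma_R$ retain only the entries within classes. This operation contracts operator norms and preserves the eigenvalue bounds. Put
$$\ell(R)=\tfrac12\tau(\log\Sigma_R)-\tfrac12\tau(\log\Sigma).$$
The function $\ell$ is continuous along increasing unions. If $R\subset R'$, then $\tau(\Sigma_R^{-1}\Sigma_{R'})=1$. Write $\langle U\rangle$ for the relation generated by a set of pairs or by a split $U$.

A *site* is a pair $(w,f)$ such that the link $f$ has a tail at $w$. Removing $w$ from $f$ divides $T$ into a *near* side, containing $w$, and a *far* side.

**Lemma 2.** *On $T$ the following hold.*

*(a) At a site, $\Sigma_{uv}=\Sigma_{uw}\Sigma_{wv}/\Sigma_{ww}$ for near $u$ and far $v$. If the path between two vertices has a collider, their covariance is zero.*

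*(b) For converging splits $S$, $\mathbb E\,D(S)/p\to\ell(\langle S\rangle)$.*

*(c) There is $\zeta_0(d,c_0)>0$ such that $|\Sigma_{uv}|,|\rho_{uv}|,|\rho_{uv\cdot w}|\ge2\zeta_0$ for adjacent $u,v$ and every other $w$. The ends of an unshielded non-collider also have absolute correlation at least $2\zeta_0$.*

*Proof.* (a) Across a direct effect the errors are independent, and the far variables are functions of $X_w$ and the far errors. Across a selection link, each side is a function of its own errors, and $w$ separates the two sides in the graph of $K_0$. At a collider, the two branches are functions of their own errors, which are uncorrelated.

(b) Let $\Lambda_S$ retain the uncut effects. Then $\Lambda_S^k$ is $\Lambda^k$ restricted to the classes of $\langle S\rangle$, and it has zero diagonal. The logarithmic series shows that $I-\Lambda_S$ has determinant one.

The omitted parents of a class lie in disjoint branches. They are independent of one another and of the errors in the class. Hence $(I-\Lambda_S)\Sigma_{\langle S\rangle}(I-\Lambda_S)^{\mathsf T}$ equals $\Omega_S$ off $V_0$ and $(K_0^{-1})_{\langle S\rangle}$ on $V_0$. This gives the first term of (2).

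For the second term, let $\Psi_t$ be the average of the restricted versions of $K_0^{-1}$ when each selection link is independently left whole with probability $t$ and otherwise split by $S$. Its correlations multiply along paths. Hence, as on a finite tree,
$$\Psi_t^{-1}=\sum_f((\Psi_t)_{ff})^{-1}-\operatorname{diag}\{(k_v-1)/\Sigma_{vv}\},$$
where $k_v$ counts the selection links at $v$. It follows that the derivative of $\tau(\log\Psi_t)$ is the per-vertex density of $\sum_f\frac d{dt}\log\det(\Psi_t)_{ff}$. Integrate over $[0,1]$.

(c) For a direct effect, $\Sigma_{uv}=\Lambda_{vu}\Sigma_{uu}$. For a latent link, $\Sigma_{uv}=a_{f,u}a_{f,v}$. For a selection link, the precision of $X_f$ is $a_fa_f^{\mathsf T}$ plus a diagonal matrix bounded above and away from zero, so the Sherman–Morrison formula applies.

Now condition on $X_w$. If $w$ is reached from $f$ through $v$, part (a) gives partial covariance $\Sigma_{uv}$ or $\Sigma_{uv}(1-\rho_{vw}^2)$, and similarly through $u$. If it is reached through a third member of a latent link, the partial covariance is $a_{f,u}a_{f,v}\operatorname{Var}(Z_f\mid X_w)$. For a third member of a selection link, the conditional precision keeps the form above. All these quantities are bounded away from zero. The last claim follows from (a). ∎

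### S3 Two information inequalities

Throughout this section $m\asymp k\asymp n$. Let $\chi$ truncate real numbers to $[1/\kappa,\kappa]$. Write $\Sigma\circ U$ for the matrix that retains the diagonal and the entries in $U$.

**Lemma 3.** *Let $U$ be a converging local set of pairs and let $\epsilon>0$. There is a random matrix $K$, vanishing beyond a bounded $U$-distance and obeying the eigenvalue and grid constraints of (4), such that*
$$\limsup p^{-1}\mathbb E\,\mathrm{KL}\{N(0,\Sigma)\|N(0,K^{-1})\}\le\ell(\langle U\rangle)+\epsilon.$$
*Consequently, for data independent of $U$ given $\theta$,*
$$I_m\le I(U;X^m)+mp\,\ell(\langle U\rangle)+o(np).\tag{8}$$

*Proof.* Let $U^j$ be the pairs at $U$-distance at most $j$. On $T$, $\Sigma\circ U^j\to\Sigma_{\langle U\rangle}$ in $\|\cdot\|_2$. Fix a large $j$, and apply to $\Sigma\circ U^j$ a polynomial that approximates $1/\chi$ on a fixed interval containing its spectrum. Rounding the entries gives $K$, since $\tau(\Sigma_{\langle U\rangle}^{-1}\Sigma)=1$.

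For (8), write $I_m=I(U,K;X^m)+I(\theta;X^m\mid U,K)$. We have $H(K\mid U)=O(p\log n)$, and the second term is at most $m$ times the expected divergence. ∎

Talagrand's (1996) inequality states that $W_2(P,P')^2\le2\lambda\,\mathrm{KL}(P\|P')$ when $P'$ is Gaussian with covariance at most $\lambda I$. Suppose $P'$ is centered on $\mathbb R^N$, $\lambda$ is bounded, and $|\nabla\phi(x)|\le C|x|$. Then Cauchy–Schwarz gives
$$|\mathbb E_P\phi-\mathbb E_{P'}\phi|=O\big(\sqrt{N\,\mathrm{KL}(P\|P')}+\mathrm{KL}(P\|P')\big).\tag{9}$$

**Lemma 4.** *Suppose a discrete variable $U$, possibly depending on $X^m$, lies in a set $\mathcal U(\theta)$ of size at most $e^{Cp}$. If $H(U\mid X^m)=o(np)$, then*
$$I_m\ge H(U)+\frac mk(I_{m+k}-I_m)-o(np).$$

*Proof.* Let $U'$ have the same conditional law as $U$ given $\theta$, but be conditionally independent of the data. Put $\phi_u(x)=-\log\mathbb P\{u\in\mathcal U(\theta)\mid X^m=x\}$. Then $\mathbb E\phi_U(X^m)\le H(U\mid X^m)$.

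The function $\phi_u$ is a log-ratio of Gaussian mixtures, so $|\nabla\phi_u(x)|\le\kappa|x|$. Since $I(U;X^m\mid\theta)\le Cp$, inequality (9) gives $\mathbb E\phi_{U'}(X^m)=o(np)$. Also $\sum_ue^{-\phi_u(x)}\le e^{Cp}$, and hence $H(U'\mid X^m)=o(np)$.

Information increments decrease for conditionally independent, identically distributed samples. Therefore
$$I(\theta;X^m\mid U')\ge\frac mk I(\theta;x_{m+1},\dots,x_{m+k}\mid X^m,U')\ge\frac mk\{I_{m+k}-I_m-H(U'\mid X^m)\}.$$
Add $I(U';X^m)=H(U)-o(np)$. ∎

### S4 Proof of Theorem 2

Along a subsequence, $I_{\lfloor\alpha\log p\rfloor}/(p\log p)$ and $\mathbb E\min_S\{c(S)+\alpha D(S)\}/p$ converge to concave Lipschitz functions $F(\alpha)$ and $\Phi(\alpha)$. Apply (8) to $E(S_\alpha)$. Together with (6) and Lemma 2(b), this gives $F\le\Phi$.

By continuity it suffices to prove $F\ge\Phi$ where $F$ is differentiable. Fix such an $\alpha$ and let $m=\lfloor\alpha\log p\rfloor$. The sequence $Q_m$ is nonincreasing by concavity of $\log\det$, so Theorem 3 gives $Q_m/p\to F'(\alpha)$. Write $\eta(U)=\lim H(U)/(p\log p)$. By (8), applied with fresh data, every local $U$ satisfies
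$$F(\alpha)\le\eta(U)+\alpha\,\ell(\langle U\rangle).\tag{10}$$

#### Step 1: the pairs located by the data

Let $L_j$ be the graph of pairs with $|(\bar\Sigma_m)_{uv}|\ge1/j$. Its degree is at most $\kappa^2j^2$. Let $U_j$ be the pairs at distance at most $j$ in both $L_j$ and $E(G)$. Two steps of $U_j$ give a pair in $U_{2j}$. Hence $R=\bigcup_jU_j$, together with the diagonal, is an equivalence relation on $T$. We claim that
$$F(\alpha)\ge\eta(U_j)+\alpha\,\ell(R)\quad\text{for every }j.\tag{11}$$
Since $H(U_j\mid X^m)=O(p)$, Lemma 4 gives $F(\alpha)\ge\eta(U_j)+\alpha F'(\alpha)$. It remains to show $F'(\alpha)\ge\ell(R)$.

Let $Z_j$ retain the entries of $\bar\Sigma_m$ that are smaller than $1/j$ in absolute value. By (7),
$$\mathbb E\|Z_j\|_F^2=\mathbb E\operatorname{tr}(\Sigma Z_j)\le C_rp/j+\kappa\epsilon_rp.$$
Thus $\bar\Sigma_m$ is approximable, in normalized mean-square Frobenius norm, by bounded matrices of bounded $L_j$-range. This property passes to products through $AB-A'B'=(A-A')B+A'(B-B')$, choosing $A'$ first. It therefore passes to $\bar K=\bar\Sigma_m^{-1}$ by polynomial approximation.

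A pair outside $U_j$ is distant in $L_j$ or in $E(G)$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}\{\bar K(\Sigma-\Sigma\circ U_j)\}/p$ tends to zero as $p\to\infty$ and then $j\to\infty$. On $T$ we have $\Sigma\circ U_j\to\Sigma_R$, so the same holds with $A_j=\chi(\Sigma\circ U_j)$ in place of $\Sigma\circ U_j$. Now $\mathbb E\operatorname{tr}(\bar K\Sigma)=p$, and
$$\operatorname{tr}(\bar KA_j)-p-\log\det\bar K\ge\log\det A_j.$$
Taking limits gives $F'(\alpha)\ge\ell(R)$, which proves (11).

#### Step 2: the effect of widely spaced changes

Suppose sites are selected equivariantly, with density $\delta>0$ and at mutual distance at least $s$. Let $\bar{\mathbb E}$ denote the average over selected sites. Let $\mathcal B$ be the ball of radius $r$ around a site, and put $\ell_{\mathcal B}(R')=\frac12\log\det(\Sigma_{R'})_{\mathcal B\mathcal B}$. Let $R^-$ be $R$ without the pairs that cross a selected site.

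**Lemma 5.** *Given $\epsilon>0$, the following hold for all large $r$ and then all large $s$, uniformly in the selection.*

*(a) If $R^-\subset R'$, then $\ell(R^-)-\ell(R')\ge\delta\{\bar{\mathbb E}[\ell_{\mathcal B}(R^-)-\ell_{\mathcal B}(R')]-\epsilon\}$.*

*(b) $\ell(R^-)-\ell(R)\le\delta\{\bar{\mathbb E}[\ell_{\mathcal B}(R^-)-\ell_{\mathcal B}(R)]+\epsilon\}$.*

*Proof.* Let $\mathcal D(A,B)=\frac12\tau(B^{-1}A-I-\log A+\log B)\ge0$. Like the Gaussian divergence, it decreases under restriction to an equivariant set of coordinates. To see this, make $B$ block diagonal by a triangular congruence, and use the fact that deleting off-diagonal blocks increases $\tau(\log A)$.

(a) Restrict $\ell(R^-)-\ell(R')=\mathcal D(\Sigma_{R'},\Sigma_{R^-})$ to the union of the balls, which has density $O_r(\delta)$. By (7), the parts joining different balls have operator norm tending to zero with $s$. What remains is the stated average.

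(b) Take $A=\Sigma_R$ and $B=\Sigma_{R^-}$. Then
$$\mathcal D(A,B)+\mathcal D(B,A)=-\tfrac12\tau\{A^{-1}(A-B)\},$$
and the same identity holds on each ball. The argument for (a) bounds $\mathcal D(B,A)$ below by its ball version. It therefore suffices to show that the right side differs from its ball version by an arbitrarily small multiple of $\delta$.

Write $Z^\times=(Z-JZJ)/2$ for the part of $Z$ crossing a site, where $J$ is diagonal with opposite signs on the two sides. Lemma 2(a) gives $\|A^\times\|_F\le\|\Sigma^\times\|_F\le\sqrt2\kappa$. With (7), it also shows that the part of $A^\times$ outside radius $r'$ has uniformly vanishing Frobenius norm as $r'\to\infty$. Moreover,
$$(A^{-1})^\times=-A^{-1}A^\times(JAJ)^{-1}$$
has bounded Frobenius norm, and the same holds on a ball.

By mass transport and Cauchy–Schwarz, both traces thus reduce to the crossing pairs within radius $r'$ of a selected site, with error $\delta\,o_{r'}(1)$. On these pairs, $(A_{\mathcal B\mathcal B})^{-1}-A^{-1}\to0$ uniformly as $r\to\infty$, by (7) and polynomial approximation. ∎

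#### Step 3: located pairs have located paths

We claim that the following holds almost surely at every site $(w,f)$:

> If $u$ is near, $v$ is far, $uRv$ and $\Sigma_{uv}\ne0$, then $w$ belongs to the class of $u$.

Suppose not. We construct two sets of pairs that together contradict (10) and (11).

For some $r_0$ and $t_0>0$, a positive density of sites has a violating pair within radius $r_0$ with $\rho_{wv}^2\ge t_0$. Put $\gamma=\frac12\log(1+t_0\kappa^{-2})$. Take $r\ge r_0$ and $s>4r$ as in Lemma 5, with $\epsilon=\gamma/5$.

At such a site, list the classes of $R$ that meet both sides of $\mathcal B$. Let $C_i'$ and $C_i''$, for $1\le i\le k$, be their near and far parts in $\mathcal B$. Choose $u_i\in C_i'$ and $v_i\in C_i''$. There are two cases.

- *Case 1.* None of these classes contains $w$.
- *Case 2.* One of them contains $w$. Number it first and take $u_1=w$.

Restrict to a positive density of sites that have the same case and the same $k$, and whose pairs $\{u_i,v_i\}$ all lie in some fixed $U_{j_0}$. Using the labels, select an $s$-separated subset of density $\delta>0$.

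These measurable choices can be approximated by rules depending on bounded neighborhoods. A diagonal argument therefore reproduces them on the finite networks, after discarding $o(p)$ sites where a required local property fails.

Let $N$ be the number of selected sites. Obtain $G^-$ by removing $w$ from $f$ at each of them. For $j\ge j_0$, let $U^-$ be the pairs of $U_j$ at distance at most $j$ in $G^-$. Define two enlargements of $U^-$.

- $U^+$ joins $w$ to every $u_i$ and $v_i$ at each selected site.
- $U^\circ$ adds nothing in Case 1, and adds the pairs $\{w,v_1\}$ in Case 2.

As $j\to\infty$, the relations they generate increase to relations $R^+$ and $R^\circ$, both containing $R^-$.

*The two sets fit better on average.* For a listed class not containing $w$, let $t'$ and $t''$ be the squared multiple correlations of $X_w$ with its near and far parts. We identify sets with their variables. Lemma 2(a) gives $I(C_i';C_i'')=-\frac12\log(1-t't'')$, so
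$$I(w;C_i')+I(w;C_i'')-2I(C_i';C_i'')=\frac12\log\frac{(1-t't'')^2}{(1-t')(1-t'')}\ge\frac12\log\{1+t''(1-t')\}.\tag{12}$$
This is nonnegative. For the violating class it is at least $\gamma$, since $t''\ge t_0$ and $1-t'\ge\kappa^{-2}$.

Let $\iota=0$ in Case 1 and $\iota=I(C_1';C_1'')$ in Case 2. Let the sums below run over listed classes not containing $w$. Relative to $R^-$, the quantity $\ell_{\mathcal B}$ falls

- by exactly $\iota+\sum I(C_i';C_i'')$ under $R$;
- by at least $\iota$ under $R^\circ$;
- by at least $\iota+\sum\{I(w;C_i')+I(w;C_i'')\}$ under $R^+$.

The last bound is the chain rule, started from the part containing $w$. Lemma 5 and (12) now give
$$\ell(R^+)+\ell(R^\circ)\le2\ell(R)-\delta\gamma/5.\tag{13}$$

*The two sets cost no more on average.* Let $\mathsf A$ be the set of near tuples $(u_1,\dots,u_k)$ and $\mathsf B$ the set of far tuples. Let $\pi:\mathsf A\to\mathsf B$ match the tuples of each site. Put $Y=(\mathsf A,\mathsf B,\pi)$. Let $M=(M_1,\dots,M_k)$, where $M_i$ is the set of ordered pairs $(u_i,v_i)$ over all selected sites. Thus $M$ does not record which pairs share a site.

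Given $G^-$, the triple $(\mathsf A,\mathsf B,U^-)$ takes $O(p)$ nats. Given also $\pi$, so does $G$. Since $c(G^-)=c(G)-N$, Assumption 5 and (6) imply
$$H(\pi\mid\mathsf A,\mathsf B,U^-)\ge\mathbb EN\log p-o(np).\tag{14}$$

Draw a conditionally independent copy $\pi'$ given $(\mathsf A,\mathsf B,U^-)$, and let $M'$ be the resulting matchings. At most $2^NN^{N-q}$ permutations of $N$ objects have $q$ cycles. Applying (14) to $\pi'$ therefore shows that $\pi^{-1}\pi'$ has $o(p)$ cycles in expectation.

One tuple from each cycle determines $(Y,\pi')$ given $(M,M')$: follow the matchings in every coordinate simultaneously. Hence $H(Y,\pi'\mid M,M')=o(np)$, and
$$H(Y\mid U^-)+\mathbb EN\log p\le H(Y,\pi'\mid U^-)+o(np)\le2H(M\mid U^-)+o(np).$$

In Case 1, $U^+$ is determined by $(U^-,Y)$ and the $N$ labels $w$, while $U^\circ=U^-$. In Case 2, $U^+$ is determined by $(U^-,Y)$, while $U^\circ$ requires $N$ further pairs. In both cases,
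$$H(U^+)+H(U^\circ)\le2H(U^-,M)+o(np)\le2H(U_j)+o(np),\tag{15}$$
because $U^-$ and the $M_i$ are subgraphs of $U_j$.

Add (10) for $U^+$ and for $U^\circ$, and use (15) and (11). This gives $2\ell(R)\le\ell(\langle U^+\rangle)+\ell(\langle U^\circ\rangle)$. Letting $j\to\infty$ contradicts (13), which proves the claim.

#### Step 4: conclusion

Suppose $uRv$ and $\Sigma_{uv}\ne0$. The path from $u$ to $v$ has no collider, so each interior vertex has a tail on it. By Step 3 the whole path lies in one class.

Let $S^j$ split each link into the components of $U_j$ restricted to that link. It follows that $\Sigma_{\langle S^j\rangle}\to\Sigma_R$ in $\|\cdot\|_2$, so $\ell(\langle S^j\rangle)\to\ell(R)$. Since $H(S^j\mid U_j)=O(p)$, Lemma 1(b) gives $\eta(U_j)\ge\lim\mathbb E\,c(S^j)/p$. By (11) and Lemma 2(b),
$$F(\alpha)\ge\lim_j\lim_p p^{-1}\mathbb E[c(S^j)+\alpha D(S^j)]\ge\Phi(\alpha).\qquad∎$$

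### S5 Proof of Theorem 1

Apply (8) to $E(S_\beta)$ and compare with Theorem 2. Using (6) and Lemma 2(b), we obtain
$$H(S_\beta\mid X^m)=o(np)\quad\text{whenever }m/\log p\to\beta>0.\tag{16}$$

**Part (a).** Let $U$ be a set of pairs at distance at most $r$ with $H(U\mid X^n)=o(np)$. For $\beta>\alpha$, apply Lemma 4 to $(S_\alpha,U)$ with $k\sim(\beta-\alpha)\log p$. Theorem 2 gives
$$\frac{H(S_\alpha,U)}{p\log p}\le\frac{\beta\Phi(\alpha)-\alpha\Phi(\beta)}{\beta-\alpha}+o(1)\le\frac{\mathbb E\,c(S_\beta)}p+o(1).$$
The second inequality uses $S_\beta$ as a competitor at $\alpha$. Combine this with Lemma 1(b) and let $\beta\downarrow\alpha$. By regularity, in expectation,
$$\text{all but }o(p)\text{ pairs of }U\text{ are joined within }r\text{ steps in }E(S_\alpha).\tag{17}$$

A list of $p^{1+o(1)}$ pairs has $e^{o(np)}$ subsets of size $O(p)$. Thus (17) applies to its pairs at distance at most $r$. Taking $r=1$ proves (a). A randomized estimator is handled by conditioning on its seed.

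**Part (b), first stage.** Write $\mathbf X=X^{n_1}$. Let $W$ be the minimizer of (4) and $P_W$ its fitted law for $\mathbf X$. Each graph admits $e^{o(np)}$ matrices $K$, so $H(W)\le\mathbb E|\widehat\Gamma|\log p+o(np)$.

Add the Gaussian normalizing constant to (4), and let $h$ denote differential entropy. The expected minimum is then at least
$$h(\mathbf X)+\mathbb E\,\mathrm{KL}(P_{\mathbf X\mid W}\|P_W)-o(np).$$
For a competitor, join each block of $S_\alpha$ by a path and take $K$ from Lemma 3. By Theorem 2 its expected value is at most $h(\mathbf X)+\epsilon np+o(np)$. Hence
$$\mathbb E\,\mathrm{KL}(P_{\mathbf X\mid W}\|P_W)=o(np).\tag{18}$$

Fix $\beta<\alpha$ and let $m=\lfloor\beta\log p\rfloor$. Let $A$ have entries $\operatorname{sign}(\Sigma-\widehat K^{-1})_{uv}$ on $E(S_\beta)$ and zeros elsewhere. Then $\|A\|\le d^2$ and $H(A\mid\theta)=O(p)$. By (16), $H(A\mid X^m)=o(np)$.

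Consider the last $n_1-m$ observations of $\mathbf X$. Given $(W,X^m,A)$, their law is within expected divergence $o(np)$ of independent $N(0,\widehat K^{-1})$ draws, by (18). Given $(\theta,A)$, it is within expected divergence $O(p)$ of independent $N(0,\Sigma)$ draws. Apply (9) to $\sum_ix_i^{\mathsf T}Ax_i$ in both comparisons and subtract. This gives
$$\mathbb E\sum_{\{u,v\}\in E(S_\beta)}|(\Sigma-\widehat K^{-1})_{uv}|=o(p).$$
By Lemma 2(c), $L$ misses $o(p)$ pairs of $E(S_\beta)$.

By (16) and (17), $S_\beta$ refines $S_\alpha$ on all but $o(p)$ links. Each strict refinement lowers the cost by at least one. Letting $\beta\uparrow\alpha$ and using regularity shows that $L$ misses $o(p)$ pairs of $E(S_\alpha)$.

**Part (b), second stage.** The graph $L$ has degree at most $(2\kappa/\zeta)^2$, so there are $O(p)$ tests. They use fresh data, and each sample value is within $\zeta/4$ of its population value with probability tending uniformly to one. Choose $r$ by (7) so that correlations beyond distance $r$ are below $\zeta/2$. Apart from $o(p)$ exceptions in expectation, the following statements hold.

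- Pairs in $E(S_\alpha)$ survive, by Lemma 2(c) and (7).
- Pairs at distance greater than $r$ are deleted.
- Every other pair in $L$ is joined by a path of length at least two in $E(S_\alpha)\cap L$, by (17). If this path has a collider, the pair has correlation $o(1)$. Otherwise its first interior vertex gives partial correlation $o(1)$. In either case the pair is deleted.

Lemma 2(a,c) also justifies the collider rule. This proves (b).

For the final assertions, an estimate with more than $p\log p$ pairs has vanishing F1-score and a larger Hamming error than the empty estimate. For any other estimate, (a) bounds the number $t$ of true positives. Its Hamming error is at least $|E(G)|-t$, and its F1-score is at most $2t/(|E(G)|+t)$. Part (b) attains both bounds. ∎

### S6 Proof of Proposition 1

Here $\Omega_G=\Sigma$, $\Omega_\varnothing=(a+\sigma^2)I$ and $c(G)=pa(1-1/b)$. Thus $c(G)/D(\varnothing)\to\alpha_*$.

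Fix a split $S$ and give the links independent uniform times in $[0,1]$. Start from $\varnothing$, and restore the blocks of each link at its time. The resulting decrease of $D$ is a continuous function of the corresponding block of the current inverse covariance. Up to a uniformly small error, it can therefore be computed in a large ball around the link. For all but $o(p)$ links this ball is a tree.

On a tree, restoring a block decreases $D$ by the total correlation among the components it joins, that is, the divergence of their joint law from their product law. By data processing, this can only increase if all earlier links are restored whole.

Those larger components have independent, identically distributed shapes. Let $q_t(k)$ be the expected total correlation of $k$ of them at time $t$. The increment $q_t(k+1)-q_t(k)$ is the expected information between one component and $k$ others, so it is nondecreasing in $k$. Since $q_t(1)=0$,
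$$q_t(k)\le\frac{k-1}{b-1}\,q_t(b).$$
Summing over blocks and integrating over $t$, with equality when $S=G$, gives
$$D(\varnothing)-D(S)\le c(S)/\alpha_*+o(p).$$
The error is uniform in $S$ and is $o(p)$ in expectation.

For $\alpha<\alpha_*$, comparison with $\varnothing$ in (3) forces $\mathbb E\,c(S_\alpha)=o(p)$. For $\alpha>\alpha_*$, comparison with $G$ forces $\mathbb E[c(G)-c(S_\alpha)]=o(p)$. Every $\alpha\ne\alpha_*$ is therefore regular, and Theorem 1 applies. ∎
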